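# The Limits of Policy-Aware Experimentation: A Sharp Fourth-Power Law under Gaussian Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm can learn a better targeting policy by choosing which customers enter its experiment. We determine how much better, in a Bayesian model with Gaussian noise and a known Gaussian prior. Customers' treatment effects share one marginal distribution and may have any correlation structure. If uniform sampling leaves an expected profit gap $U$, every adaptive design with the same budget leaves at least a constant times $U^4$, whatever the dimension, budget, or number of customers. With a fixed number $B\ge2$ of batches, the smallest possible gap has order $U^{4-2^{2-B}}$ as $U\to0$, and we find its exact leading constant. Examples with a customer base much larger than the budget attain all of these exponents. If the prior treats all customers symmetrically, every exponent is halved.

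We also measure expected profit loss (EPL) sampling against these limits. With many independent segments and exact posteriors, one-at-a-time EPL sampling is asymptotically worse than an explicit two-stage design, for every size of uniform pilot. A stopping rule that multiplies EPL by the posterior variance attains the optimal rate on those instances.

**Key words:** policy learning, targeting, adaptivity gap, batched experiments, Gaussian processes, lower bounds

## 1. Introduction

Firms run experiments to decide whom to target, and many of the resulting observations concern customers for whom the decision is already clear. Chen, Ascarza, and Netzer (2025), henceforth CAN, propose enrolling instead the customers with the largest *expected profit loss* (EPL). They report smaller profit gaps than under uniform sampling, especially when few customers are near break-even. They also find that two stages often perform about as well as many.

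These findings raise the question of how much is left to gain. CAN's guarantee compares total profits up to a factor $1-1/e$, so it does not compare profit gaps. Their two-stage finding also has two possible readings. Further stages may have little value, or EPL may fail to use them.

We study both issues under Gaussian beliefs. The main difficulty is that one customer's outcome can be informative about any other customer, and the best customers to sample may be quite different from those whose decisions matter. We therefore leave the correlation structure unrestricted and ask how small the gap of a strategic design can be, given only the gap $U$ of uniform sampling. Table 1 gives the answer.

**Table 1: Order of the Smallest Possible Profit Gap as $U\to0$**

| Batches | Any correlation structure | Symmetric priors |
|---|---|---|
| 2 | $U^3$ | $U^{3/2}$ |
| 3 | $U^{7/2}$ | $U^{7/4}$ |
| Fixed $B\ge2$ | $U^{4-2^{2-B}}$ | $U^{2-2^{1-B}}$ |
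| Unlimited | $U^4$ | $U^2$ |

The paper makes three contributions within this model. First, it proves a finite-sample fourth-power lower bound for every design and every estimator. Second, it establishes each entry of Table 1, with exact constants for finite $B$. Third, it shows that on independent segments further stages are valuable, while exact-posterior EPL sampling does not reach even the two-stage rate.

## 2. Problem Formulation

Consider a coupon campaign with many unrelated segments. Suppose uniform sampling estimates each segment's effect with variance $1/T$. A share of about $T^{-1/2}$ of the segments remains in doubt, and a mistake there costs about $T^{-1/2}$. The gap therefore has order $1/T$. A second batch spent on the doubtful segments reduces it to order $T^{-3/2}$, and further batches push it toward $T^{-2}$.

Correlation offers a separate gain. A few customers may respond strongly to a factor that affects the others only weakly, and sampling these customers can square the remaining variance. We show that the two gains can be combined and that no Gaussian prior allows more.

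### 2.1. Formal Setup

**Firm's beliefs.** Fix $m\in\mathbb R$ and $\sigma>0$. An *instance* consists of a finite customer base $\mathcal I$, a budget $1\le N\le|\mathcal I|$, and unit vectors $(a_i)_{i\in\mathcal I}$ in a Euclidean space of any dimension. Customer $i$'s treatment effect net of cost is

$$f_i=\tau(\mathbf X_i)-c(\mathbf X_i)=m+a_i^\top\theta,\qquad\theta\sim\mathcal N(0,I).$$

This represents every Gaussian prior with $\mathcal N(m,1)$ marginals. An instance is *symmetric* if a transitive group of permutations of $\mathcal I$ preserves the prior. Examples are equal independent segments and stationary priors on a periodic grid.

**Firm's experiment.** Enrolling customer $i$ reveals $y_i=f_i+\sigma\varepsilon_i$, with independent standard normal errors. Such a signal arises from a randomized outcome $Y_i=b_i+(W_i-\frac12)\tau(\mathbf X_i)+e_i$ with known $b_i$ and Gaussian $e_i$.

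A $B$-batch design enrolls at most $N$ distinct customers. It chooses each batch, including its size, using earlier data and independent randomization. We write $B=\infty$ when the number of batches is unrestricted.

**Firm's objective.** After the experiment the firm chooses $\hat\pi_i\in\{0,1\}$ for each customer. Its expected profit gap is

$$R=\frac1{|\mathcal I|}\sum_i\mathbb E\big[|f_i|\,\mathbf 1\{\hat\pi_i\ne\mathbf 1\{f_i>0\}\}\big].$$

Treating when the posterior mean is positive minimizes $R$. Our lower bounds therefore hold for every estimator. Let $U$ be the gap of this rule when $N$ customers are sampled uniformly, and let $R_B$ be the infimum of $R$ over $B$-batch designs.

Write $\phi$ and $\Phi$ for the standard normal density and distribution function, and put $\psi(z)=\phi(z)-|z|\Phi(-|z|)$. For a posterior $\mathcal N(\mu,1/t)$, define

$$z=\mu\sqrt t,\qquad \ell=\psi(z)/\sqrt t,\qquad d=\sqrt t\,\phi(z).\tag{1}$$

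Here $\ell$ is the posterior EPL of CAN's Equation (7), and $d$ is the posterior density at break-even. The gap $R$ is the customer average of $\mathbb E\ell_i$ at the end of the experiment. Finally, set

$$g=\phi(m),\qquad n=N/\sigma^2,\qquad\rho=1+\sigma^{-2}.$$

Section 3 reviews earlier work, Section 4 states the results, and Section 5 concludes. The Web Appendix contains all proofs.

## 3. Related Literature

Our analysis draws on three streams of research.

**Experimental design for targeting.** Besides CAN, recent work studies minimax sample selection across groups (Hu et al. 2024), adaptive treatment assignment (Kato et al. 2024), representative samples under small budgets (Li et al. 2026), and lower bounds for actively estimated treatment effects (Gao et al. 2026). Our question is the largest possible advantage over uniform sampling.

**Active learning.** Castro and Nowak (2008) and Hanneke and Yang (2015) compare active and passive minimax rates over function classes. For Hölder smoothness $s\le1$ in dimension $D$, with near-uniform covariates and margin exponent one, the active rate is the passive rate to the power $(2s+D)/(s+D)<2$, up to logarithms (Minsker 2012; Locatelli et al. 2017). Gotovos et al. (2013) give upper bounds for Gaussian process level set estimation.

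Limits on adaptivity are known for linear problems under Gaussian measures (Wasilkowski 1986) and for sparse estimation (Arias-Castro et al. 2013). We know of no earlier sharp relation between active and passive targeting risk that covers all Gaussian correlation structures.

**Sequential analysis.** Deciding the sign of one normal mean under linear loss is a classical problem. The sequential rate goes back to Chernoff (1961) and Bather (1962), and multistage asymptotics to Hald and Keiding (1969, 1972). The quantity $2-2^{1-B}$ also governs batched bandits (Perchet et al. 2016). We prove our one-customer result, Lemma 4, in the form we need and claim no priority for it. Our finding on EPL parallels the known inefficiency of expected improvement in ranking and selection (Ryzhov 2016).

We also use the concavity of information functions (Pukelsheim 2006), Hoeffding's (1963) comparison of sampling with and without replacement, and a rank-one update argument similar to that of Mourtada and Rosasco (2022). Our contribution is the sharp reduction from arbitrary correlation to one customer, the matching construction, and the analysis of EPL.

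## 4. Methodology and Results

### 4.1. A Universal Limit: The Fourth-Power Bound

The first result needs no asymptotics.

**Proposition 1 (Fourth-Power Bound).** *Every instance satisfies*

$$R_\infty\ge\frac{64}{81}\,\frac{U^4}{\rho^2g}.$$

*Every symmetric instance satisfies $R_\infty\ge4gU^2/\rho^2$.*

*Proof.* See Web Appendix A. □

The proof replaces an adaptive design by its average information matrix. Adaptivity can at most square the variance left by this averaged design. That variance is in turn at least of the order of the squared variance left by uniform sampling.

### 4.2. The Exact Frontier: The Value of Each Batch

Define the frontier

$$F_B(u)=\inf\{R_B:\text{ instances with }U\ge u\},$$

and let $F_B^{\rm sym}(u)$ be the same infimum over symmetric instances. For integers $j\ge1$, put

$$q_j=3\cdot2^{j-1}-1,\qquad\alpha_j=1-\frac1{q_j},\qquad\beta_j=\frac{2^j-1}{q_j},\qquad\gamma_j=2-2^{1-j},$$

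$$k_1=2^{-1/2},\qquad k_{j+1}=\Big(\frac{k_j}2\int_{\mathbb R}\phi^{\alpha_j}\Big)^{\alpha_{j+1}},\qquad C_j=2^{j-1}(2^j-1)^{\gamma_j}k_j^{1+\gamma_j}.$$

These constants are explicit, since $\int\phi^\alpha=(2\pi)^{(1-\alpha)/2}\alpha^{-1/2}$. For example, $C_2=3\sqrt{3\pi/2}$.

**Proposition 2 (Exact Frontier).** *Fix $m$, $\sigma$, and an integer $B\ge2$. As $u\to0$:*

*(a) $\displaystyle F_B(u)\sim\frac{C_B}g\,(4u)^{4-2^{2-B}}$, and $F_\infty(u)=\Theta(u^4)$.*

*(b) $\displaystyle F_B^{\rm sym}(u)\sim\frac{C_B}g\,(2gu)^{2-2^{1-B}}$, and $F_\infty^{\rm sym}(u)=\Theta(u^2)$.*

*Both $B$-batch constants are attained with batch sizes fixed in advance in the proportions $1:2:4:\dots:2^{B-1}$.*

*Proof.* See Web Appendices B and C. □

The constants for finite $B$ do not depend on the noise level. When $m=0$, the optimal policy earns expected incremental profit $g$, so $P=U/g$ is the counterpart of CAN's proportional profit gap. The smallest proportional gap of a two-stage design is then asymptotic to $96\sqrt3\,P^3$ in general and to $3\sqrt6\,P^{3/2}$ under symmetry.

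### 4.3. Expected Profit Loss Sampling: Distance from the Frontier

The *segment instance* has $K$ independent segments and budget $N=\lceil K\sigma^2T\rceil$. Each segment has $N$ customers who share one effect. *Greedy EPL* enrolls a uniform pilot and then repeatedly enrolls one customer with the largest exact posterior $\ell$.

**Proposition 3 (Suboptimality of Greedy EPL).** *In the segment instance, let $K\to\infty$ and then $T\to\infty$.*

*(a) $U\sim g/(2T)$, and $R_B\sim C_Bg^{2\gamma_B-1}T^{-\gamma_B}$ for each fixed $B\ge2$. Moreover, $R_\infty=\Theta(T^{-2})$. This last rate is attained by sampling each segment until $\ell/t$ falls below a common threshold.*

*(b) There is $c=c(m,\sigma)>0$ with the following property for all large $T$. If $\log T\le T_0\le T$ and the pilot has at most $\lceil K\sigma^2T_0\rceil$ customers, then greedy EPL has*

$$\liminf_{K\to\infty}R\ge\frac cT\sqrt{\frac{\log T}{T_0}}.$$

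*Proof.* See Web Appendices C and D. □

Taking $T_0=\log T$ shows that, after a short pilot, greedy EPL improves on uniform sampling by at most a constant factor. Taking $T_0=T$ covers every pilot. The gap is then at least of order $T^{-3/2}\sqrt{\log T}$, which exceeds the optimal two-stage gap by an unbounded factor.

The reason is that greedy EPL drives the segments it samples to a common level of loss. It leaves a lightly sampled segment at that level even when a few more observations would remove most of the remaining loss. Dividing by the precision $t$ accounts for the cost of further progress.

### 4.4. Implementation Considerations

The batched designs behind these results follow one rule. With $j$ batches left, raise a segment's posterior precision by

$$\Delta=k_j\,\lambda^{\beta_j-1}d^{\alpha_j},\tag{2}$$

where $\lambda>0$ is set to meet the budget. With two stages, the pilot receives one third of the budget. The remainder is spread in proportion to the square root of each segment's posterior density at break-even.

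In the segment instance, $R_B/U\sim2C_B(g^2/T)^{1-2^{1-B}}$. The advantage therefore grows as the break-even density $g$ falls, in agreement with CAN's simulations.

## 5. Conclusion

Under Gaussian beliefs with common marginals, strategic sampling can raise the profit gap of uniform sampling to the fourth power and no further. Two stages can cube it. Symmetry among customers halves both exponents.

**Managerial Implications.** A tie between two-stage and many-stage EPL sampling does not show that extra stages lack value. For many large independent segments, the asymptotically optimal batched designs found here double their batch sizes and spread each batch smoothly around break-even. CAN's designs use constant or decreasing batches and enroll only the top-ranked customers.

**Limitations and Future Directions.** The model assumes a correct Gaussian prior, a known baseline, and constant noise variance. Propositions 2 and 3 are asymptotic, and their examples use customer bases much larger than the budget. They do not predict the gain in a given campaign. Proposition 3 concerns exact posteriors and says nothing about CAN's forest approximation. We have not determined the exact constant for $B=\infty$, or the frontier when the budget is a prescribed share of the customer base.

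# Web Appendix

Throughout, $\xi$ is standard normal. For $H\subseteq\mathcal I$, write $\langle x\rangle_H=|\mathcal I|^{-1}\sum_{i\in H}x_i$, dropping the subscript when $H=\mathcal I$. The *share* of $H$ is $|H|/|\mathcal I|$. Put

$$\Sigma_H=\langle aa^\top\rangle_H,\qquad\Sigma=\Sigma_{\mathcal I},\qquad w_i=a_i^\top(I+n\Sigma)^{-1}a_i.$$

## A. Proof of Proposition 1

For $y\ge0$ we have $\psi(y)=\phi(y)\int_0^\infty xe^{-yx-x^2/2}\,dx$. The probability density proportional to this integrand has mean at most $\sqrt{\pi/2}$, its mean at $y=0$. Jensen's inequality gives

$$\psi(y+r)\ge\psi(y)\exp\big(-yr-r^2/2-r\sqrt{\pi/2}\big),\qquad y,r\ge0.\tag{W-1}$$

Taking $y=0$ yields $\psi(r)/\phi(r)^3\ge2\pi e^{r^2-r\sqrt{\pi/2}}\ge2\pi e^{-\pi/8}>4$. Hence

$$4\phi^3\le\psi\le\phi.\tag{W-2}$$

Direct integration gives $\int\psi=1/2$.

### Averaging the design

Fix any design, with final sample $S$. The posterior of $\theta$ is Gaussian with precision matrix $A=I+\sigma^{-2}\sum_{i\in S}a_ia_i^\top$. Customer $i$ has posterior precision $t_i=1/(a_i^\top A^{-1}a_i)$. Define

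$$M=\mathbb EA-I,\qquad v_i=a_i^\top(I+M)^{-1}a_i.$$

Then $M\succeq0$, $\operatorname{tr}M\le n$, and $v_i\le1$.

**Lemma 1.** *$\mathbb Et_i\le1/v_i$ and $\mathbb E\ell_i\ge4g^3v_i^2$.*

*Proof.* We have $t_i=\min\{h^\top Ah:h^\top a_i=1\}$. Substituting the deterministic vector $h=(I+M)^{-1}a_i/v_i$ and taking expectations proves the first claim.

The posterior densities of $f_i$ average to its prior density. This holds at every point, because $t_i\le1+n$ makes the average continuous. Thus $\mathbb Ed_i=g$. By (1) and (W-2), $4d_i^3\le\ell_it_i^2$. Hölder's inequality gives $4g^3\le(\mathbb E\ell_i)(\mathbb Et_i)^2$. □

**Lemma 2.** *For all $H\subseteq\mathcal I$ and $\nu>0$,*

$$\operatorname{tr}\Sigma_H(I+\nu\Sigma)^{-1}\le\langle v\rangle_H+\tfrac12\sqrt{n\langle v\rangle_H/\nu}.$$

*In a symmetric instance, all $w_i$ are equal and $\langle w\rangle\le\langle v\rangle$.*

*Proof.* Since $\Sigma\succeq\Sigma_H$, the left side is at most $x=\operatorname{tr}\Sigma_H(I+\nu\Sigma_H)^{-1}$. Let $Y=\Sigma_H^{1/2}(I+\nu\Sigma_H)^{-1}$. Its eigenvalues show that $\operatorname{tr}Y^2\le x$ and $\|Y^2\|\le1/(4\nu)$. By Cauchy–Schwarz for the trace inner product,

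$$x^2=(\operatorname{tr}\Sigma_H^{1/2}Y)^2\le\operatorname{tr}\big[\Sigma_H(I+M)^{-1}\big]\operatorname{tr}\big[(I+M)Y^2\big]\le\langle v\rangle_H\Big(x+\frac n{4\nu}\Big).$$

Solving for $x$ proves the inequality.

In a symmetric instance, transitivity makes the $w_i$ equal. Also, $\langle v\rangle$ is a convex, nonincreasing, group-invariant function of the inclusion probabilities $\mathbb P(i\in S)$. Averaging these probabilities over the group makes them a constant no larger than $N/|\mathcal I|$. The constant $N/|\mathcal I|$ gives $M=n\Sigma$. □

### The gap of uniform sampling

Suppose a nonadaptive experiment leaves a customer with posterior variance $s$. Her posterior mean is $\mathcal N(m,1-s)$, so her expected loss is

$$h(s)=\mathbb E(m+\xi)_+-\mathbb E(m+\sqrt{1-s}\,\xi)_+=\int_{\sqrt{1-s}}^1\phi(m/x)\,dx.\tag{W-3}$$

Thus $h$ is increasing and $h(s)\sim gs/2$ as $s\to0$. Also $h\le g\chi$, where $\chi(s)=1-\sqrt{1-s}\le s(1+s)/2\le s$.

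**Lemma 3.** *(a) $U\le g\operatorname{tr}\Sigma(I+n\Sigma/\rho)^{-1}\le g\rho\langle w\rangle$.*

*(b) Let $\omega$ be the largest $\langle w\rangle_H$ over sets of share at most $\langle w\rangle^{1/2}$. Along any sequence of instances with $\langle w\rangle\to0$,*

$$U\le(g/2+o(1))\langle w\rangle+2g\rho\,\omega.$$

*Proof.* We have $U\le g\,\mathbb E\langle\chi(a^\top A^{-1}a)\rangle$, and the average on the right is convex in $A\succeq I$.

Draw $N$ customers with replacement, and extend the set of distinct draws uniformly to a set $S$ of size $N$. Then $S$ is uniform, and given $S$ each member has expected multiplicity one. By Jensen's inequality, it suffices to bound the right side for sampling with replacement.

Suppose $A\succeq A_0\succeq I$ and $a_i^\top A_0^{-1}a_i\le\eta$ for all $i\in G$. For one uniform draw $a$, the Sherman–Morrison formula gives

$$\mathbb E(A+\sigma^{-2}aa^\top)^{-1}\preceq A^{-1}-\frac{A^{-1}\Sigma_GA^{-1}}{\sigma^2+\eta}\preceq\Big(A+\frac{\Sigma_G}{\sigma^2+\eta}\Big)^{-1}.$$

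The last step uses $I-X\preceq(I+X)^{-1}$ for $X\succeq0$. Let $A_L$ result from adding $L$ independent draws to $A_0$. Replacing the draws one at a time gives

$$\mathbb EA_L^{-1}\preceq\big(I+L\Sigma_G/(\sigma^2+\eta)\big)^{-1}.\tag{W-4}$$

Taking $A_0=I$, $G=\mathcal I$, $\eta=1$, and $L=N$ proves (a).

For (b), let $\epsilon=\langle w\rangle^{1/8}$. Since $\langle w\rangle\ge1/(1+n)$, we have $N\to\infty$. Let $A_0$ be the precision matrix after $\lceil\epsilon N\rceil$ draws, and let $H=\{i:a_i^\top A_0^{-1}a_i>\epsilon\}$. By (W-4) and Markov's inequality, the expected share of $H$ is at most $\rho\langle w\rangle/\epsilon^2$. Its share therefore exceeds $\langle w\rangle^{1/2}$ with probability $o(1)$.

Condition on $A_0$ and apply (W-4) to the remaining $L=(1-o(1))N$ draws. First take $G=H^c$, $\eta=\epsilon$, and $\nu=L/(\sigma^2+\epsilon)\sim n$. The customers in $G$ contribute at most

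$$\frac{g(1+\epsilon)}2\operatorname{tr}\Sigma_G(I+\nu\Sigma_G)^{-1}\le\frac{g(1+\epsilon)}2\operatorname{tr}\Sigma(I+\nu\Sigma)^{-1}=(g/2+o(1))\langle w\rangle.$$

Next take $G=\mathcal I$ and $\eta=1$. Eventually $L\ge N/2$, so the customers in $H$ contribute at most $2g\rho\langle w\rangle_H$. Finally, $\mathbb E\langle w\rangle_H\le\omega+o(\langle w\rangle)$. □

### Conclusion

Lemma 1 gives $R\ge4g^3\langle v\rangle^2$. Lemma 3(a) and Lemma 2 with $\nu=n/\rho$ give $U\le\frac32g\sqrt{\rho\langle v\rangle}$. In a symmetric instance they give $U\le g\rho\langle v\rangle$. Eliminating $\langle v\rangle$ proves both bounds. □

## B. The One-Customer Problem

A *scalar experiment* starts from $(\mu,t)=(m,1)$. Before each batch it chooses $t'\ge t$. Conditionally on the history and this choice, the next mean is $\mathcal N(\mu,1/t-1/t')$. The choice may depend on outside information. In any $B$-batch design, each customer's posterior follows a $B$-batch scalar experiment.

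**Lemma 4.** *Fix $B\ge1$, write $\gamma=\gamma_B$, and let $T\to\infty$. Let $t$ and $\ell$ denote final values.*

*(a) Uniformly over $B$-batch scalar experiments with $\mathbb Et\le T$, we have $\mathbb E\ell\ge(1-o(1))C_Bg^{2\gamma-1}T^{-\gamma}$.*

*(b) Define $\lambda$ by $T=(2^B-1)k_B\lambda^{\beta_B-1}g^{\alpha_B}$. Rule (2) has $\mathbb E\ell\sim C_Bg^{2\gamma-1}T^{-\gamma}$. Its expected increment in batch $b$ is asymptotic to $2^{b-1}T/(2^B-1)$.*

*(c) Suppose precision runs through a grid $t_0,t_0+\delta,\dots$ with $t_0\ge1$, $\delta>0$, and $t_0+\delta=o(T)$. Stopping when $\ell/t\le(32/T)^3$ gives $\mathbb Et\le T/2+o(T)$ and $\mathbb E\ell=O(T^{-2})$.*

*Proof.* Starting from $\mathcal N(z,1)$, the standardized posterior mean at precision $t$ is $Z_t=z\sqrt t+\sqrt{t-1}\,\xi$. We use two facts about it. First, $\sqrt t$ times its density is bounded for $t\ge2$ and converges pointwise to the constant $\phi(z)$ as $t\to\infty$. This also holds along starting points that converge to $z$. Second, for $0<c\le1$ and $t\ge1$,

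$$\sqrt t\,\mathbb Ee^{-cZ_t^2/2}=\sqrt{\frac t{1+c(t-1)}}\exp\Big(-\frac{cz^2t}{2(1+c(t-1))}\Big)\le c^{-1/2}e^{-cz^2/2}.\tag{W-5}$$

**The recursion.** Charge $\lambda$ per unit of added precision. Set $V_0(z,\lambda)=\psi(z)$ and

$$V_{j+1}(z,\lambda)=\inf_{t\ge1}\big\{\lambda(t-1)+t^{-1/2}\,\mathbb EV_j(Z_t,\lambda t^{3/2})\big\}.\tag{W-6}$$

These functions are bounded and upper semicontinuous. Rescaling the effect by $\sqrt t$ after each batch, backward induction shows that every $B$-batch experiment has $\mathbb E[\ell+\lambda(t-1)]\ge V_B(m,\lambda)$.

Put $q_0=1/2$, $\beta_0=0$, and $e_j=1/(2q_j)$. Direct calculation gives

$$q_{j+1}=2q_j+1,\quad e_j=1-\tfrac32\beta_j,\quad\alpha_{j+1}=\frac1{1+e_j},\quad\beta_{j+1}=\beta_j+e_j(1-\beta_{j+1}).$$

Write $x=\lambda^{1-\beta_{j+1}}t$ and $\lambda'=\lambda t^{3/2}$. The expression in braces in (W-6), divided by $\lambda^{\beta_{j+1}}$, equals

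$$x-\lambda^{1-\beta_{j+1}}+x^{-e_j}\Gamma,\qquad\Gamma=\sqrt t\,\mathbb E\big[(\lambda')^{-\beta_j}V_j(Z_t,\lambda')\big].\tag{W-7}$$

Let $L_0=\psi$, let $L_j=q_jk_j\phi^{\alpha_j}$ for $j\ge1$, and let $\Lambda_j=\int L_j$. Then $k_{j+1}=(e_j\Lambda_j)^{\alpha_{j+1}}$, and so

$$\min_{x>0}\{x+\phi(z)\Lambda_jx^{-e_j}\}=L_{j+1}(z).\tag{W-8}$$

The minimizer is $x_*=k_{j+1}\phi(z)^{\alpha_{j+1}}$, where the second term equals $2q_jx_*$.

**Part (a).** We show by induction that

$$\liminf\lambda^{-\beta_j}V_j(z',\lambda)\ge L_j(z)\quad\text{whenever }(z',\lambda)\to(z,0).$$

The case $j=0$ follows from continuity of $\psi$. For $j+1$, there is nothing to prove unless the lower limit is finite. Pass to a subsequence attaining it, and choose $t$ within $o(\lambda^{\beta_{j+1}})$ of optimal. Then $x$ is bounded. Since $\beta_{j+1}\ge1/2$, it follows that $\lambda'\to0$.

Suppose $t$ had a finite limit along a further subsequence. Then $x\to0$, while Fatou's lemma and the induction hypothesis give $\liminf\Gamma>0$. This makes (W-7) diverge, a contradiction. Hence $t\to\infty$, and Fatou's lemma gives $\liminf\Gamma\ge\phi(z)\Lambda_j$. Equation (W-8) completes the induction.

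With $\lambda$ as in (b), and using $q_B-(2^B-1)=2^{B-1}$,

$$\mathbb E\ell\ge V_B(m,\lambda)-\lambda T\ge(2^{B-1}-o(1))k_B\lambda^{\beta_B}g^{\alpha_B}=(1-o(1))C_Bg^{2\gamma-1}T^{-\gamma}.$$

The last equality uses $\beta_B=\gamma/(1+\gamma)$ and $\alpha_B(1+\gamma)=2\gamma-1$.

**Part (b).** Since $\alpha_j=3\beta_j-1$, rule (2) is invariant under the rescaling in (W-6). Run it for $j$ batches from $\mathcal N(z,1)$, and let

$$P_j(z,\lambda)=\lambda^{-\beta_j}(\lambda\mathbb E\Delta_1,\dots,\lambda\mathbb E\Delta_j,\mathbb E\ell),\qquad P_0=\psi.$$

As in (W-7),

$$P_{j+1}(z,\lambda)=\big(x_*,\ x^{-e_j}\sqrt t\,\mathbb EP_j(Z_t,\lambda')\big),\qquad x=x_*+\lambda^{1-\beta_{j+1}}.$$

Put $c_j=1-\sum_{r=1}^j1/q_r$. Since $q_1=2$, $q_2=5$, and $q_{r+1}\ge2q_r$, we have $c_j\ge1/10$. Also $c_{j+1}\le\alpha_{j+1}$ and $e_j\alpha_{j+1}=1/q_{j+1}$. Using $x\ge x_*$ and (W-5), induction bounds every entry of $P_j$ by a constant times $\phi(z)^{c_j}$, uniformly in $\lambda$.

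For fixed $z$ and $\lambda\to0$, we have $t\to\infty$ and $\lambda'\to0$. Dominated convergence and (W-8) now give, inductively for $j\ge1$,

$$P_j(z,\lambda)\to k_j\phi(z)^{\alpha_j}\,(1,2,\dots,2^{j-1};\,2^{j-1}).$$

Indeed, the second block of $P_{j+1}$ has limiting total $2q_jx_*$ and inherits the limiting proportions of $P_j$. Taking $j=B$ and $z=m$ proves (b).

**Part (c).** Let $\lambda=(32/T)^3$. Continuing at precision $t$ requires $\psi(Z_t)>\lambda t^{3/2}$, which is impossible for $t>\lambda^{-2/3}$. Markov's inequality for $\psi^{1/4}$ and (W-5) bound its probability by $2\lambda^{-1/4}t^{-7/8}$. Summing over the grid,

$$\mathbb Et\le t_0+\delta+2\lambda^{-1/4}\int_0^{\lambda^{-2/3}}s^{-7/8}\,ds=t_0+\delta+T/2.$$

The stopping condition gives $\mathbb E\ell\le\lambda\,\mathbb Et=O(T^{-2})$. □

## C. Proofs of Propositions 2 and 3(a)

### Lower bounds

Proposition 1 covers $B=\infty$. Fix $2\le B<\infty$, so that $\gamma=\gamma_B>1$. It suffices to consider sequences of instances and designs with $R\to0$. Define $x$ by $R=C_Bg^{2\gamma-1}x^\gamma$.

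Fix $\epsilon>0$. By Lemmas 1 and 4(a), there is $v_\epsilon>0$ such that

$$\mathbb E\ell_i\ge C_Bg^{2\gamma-1}\big(v_i/(1+\epsilon)\big)^\gamma\quad\text{whenever }v_i\le v_\epsilon.$$

By Lemma 1, the other customers have share $O(R)=o(x)$. Hölder's inequality therefore gives, uniformly in $H$,

$$\langle v\rangle_H\le(1+\epsilon)\big(|H|/|\mathcal I|\big)^{1-1/\gamma}x+o(x).$$

Thus $\langle v\rangle\le(1+o(1))x$, and $\langle v\rangle_H=o(x)$ for sets of vanishing share.

Lemma 2 with $\nu=n$ gives $\langle w\rangle\le(\frac12+o(1))\sqrt x$ and $\omega=o(\sqrt x)$. Lemma 3(b) then gives $U\le(g/4+o(1))\sqrt x$. This is the lower bound in Proposition 2(a).

In a symmetric instance, $\langle w\rangle\le(1+o(1))x$ and $\omega\le\langle w\rangle^{3/2}$. Hence $U\le(g/2+o(1))x$, which is the lower bound in Proposition 2(b).

### Independent segments

Under uniform sampling, a segment receives $\kappa$ observations with $\mathbb E\kappa=N/K$. For $T\ge1$, its posterior variance is at least $1/(\sqrt T+\kappa/\sigma^2)$, a quantity bounded by $T^{-1/2}$. By (W-3) and Jensen's inequality, $U\ge(1-o(1))g/(2T)$. Lemma 3(b), with $w_i=1/(1+n/K)$, gives the matching upper bound.

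Fix $\epsilon>0$ and run the rule of Lemma 4(b) in every segment, with $(1-\epsilon)T$ in place of $T$. One enrollment adds precision $\delta=\sigma^{-2}$. To obtain exactly an increment $\Delta$, enroll $\lceil\Delta/\delta\rceil$ customers and add independent Gaussian noise to their average. Rounding costs at most one customer per segment and batch.

Give batch $b$ the share $2^{b-1}/(2^B-1)$ of the budget, rounded down. Fill unused places with customers whose data are ignored. If a batch would overflow, abandon the experiment.

For large $T$, each batch's expected demand is at most $1-\epsilon/2$ times its capacity. By the law of large numbers, the overflow probability tends to zero as $K\to\infty$. By Cauchy–Schwarz, so does its contribution to the gap. Letting $\epsilon\to0$ gives

$$R_B\le(1+o(1))C_Bg^{2\gamma-1}T^{-\gamma}.\tag{W-9}$$

The same argument with Lemma 4(c) gives $R_\infty=O(T^{-2})$.

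The segment instance is symmetric. Together with the lower bounds, these estimates prove Proposition 3(a). For Proposition 2(b), take $T=(1-\epsilon)g/(2u)$, so that $U\ge u$ for small $u$, and let $\epsilon\to0$.

### The extremal instance

Fix a small $p>0$. Take $G$ groups of $J$ segments each, and set $K=GJ$ and $N=\lceil K\sigma^2/p\rceil$. Let $\eta_r$ and $\theta_{rj}$ be independent standard normal variables. There are three kinds of customers.

| Kind | Number | Net effect |
|---|---|---|
| Ordinary | $Q$ per segment | $m+\sqrt{1-p}\,\eta_r+\sqrt p\,\theta_{rj}$ |
| Segment probe | $N$ per segment | $m+\theta_{rj}$ |
| Group probe | $N$ per group | $m+\eta_r$ |

Every effect is $\mathcal N(m,1)$. We take limits in the order $Q\to\infty$, $G\to\infty$, $J\to\infty$, $p\to0$. In the first limit, probes contribute nothing to the gap, and a uniform sample contains no probe with probability tending to one.

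**Uniform sampling.** Reveal every $\eta_r$ to the firm, which can only help it. A segment with $\kappa$ ordinary observations then has posterior variance $p/(1+\kappa p/\sigma^2)\le p$. Since $\mathbb E\kappa\le N/K\to\sigma^2/p$, (W-3) and Jensen's inequality give

$$U\ge(1-o(1))\,gp/4.\tag{W-10}$$

**Strategic sampling.** In the first batch, enroll $\lceil\sqrt J\rceil$ group probes from each group. This uses a vanishing fraction of the budget. Let $\hat\eta_r$ be their average signal, standardized to be $\mathcal N(0,1)$. Then $\mathbb E|\hat\eta_r-\eta_r|\to0$ as $J\to\infty$. Define the surrogate effects

$$\hat f_{rj}=m+\sqrt{1-p}\,\hat\eta_r+\sqrt p\,\theta_{rj}\sim\mathcal N(m,1).$$

For either decision $\pi$, the loss $f_+-f\pi$ is 1-Lipschitz in $f$. It therefore suffices to bound the loss on the surrogates.

Given $\hat\eta_r$, the surrogate has precision $1/p$. Each segment probe adds precision $\delta=1/(p\sigma^2)$. The budget thus buys precision $T=p^{-2}$ per segment, and both $1/p$ and $\delta$ are $o(T)$.

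Run the preceding segment design on the surrogates, using segment probes. Its first-batch precision is deterministic and of order $T$. The number of probes needed to reach it does not depend on $\hat\eta_r$, so they are enrolled together with the group probes and no extra batch is used.

Each surrogate now follows exactly the scalar experiment of Lemma 4(b). Groups are independent and identically distributed, so the law of large numbers as $G\to\infty$ again controls overflow. Thus (W-9) holds with $T=p^{-2}$. Lemma 4(c) with $t_0=1/p$ likewise gives $R_\infty=O(p^4)$.

Finally, take $p=4(1+\epsilon)u/g$. By (W-10), $U\ge u$ for small $u$. Letting $\epsilon\to0$ gives $F_B(u)\le(1+o(1))C_B(4u)^{2\gamma}/g$, and also $F_\infty(u)=O(u^4)$. □

## D. Proof of Proposition 3(b)

Constants in this appendix depend only on $m$ and $\sigma$. Give each segment an infinite stream of signals, and let $b>0$ be a small level of loss. We show that reaching level $b$ is expensive, and that a segment which crosses it typically keeps a loss of order $b$.

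### The cost of reaching level b

Let $t^\circ$ be the first precision at which a segment has $\ell\le b$. We claim that $\mathbb Et^\circ\ge c_1/b$ for small $b$.

At precision $t$, the standardized posterior mean is

$$z_t=\frac{m+(t-1)f+W_{t-1}}{\sqrt t},$$

where $W$ is a Brownian motion independent of $f$. Put $\bar t=\eta/b^2$ with $0<\eta\le1$. By Brownian scaling and the law of the iterated logarithm at zero, there is an absolute constant $C\ge1$ such that, with probability at least $1/2$,

$$W_s^2\le s\big(C+\tfrac16\log(\bar t/s)\big)\quad\text{for all }0<s\le\bar t.$$

The right side increases in $s$. If also $|f|\le b$, then for $1\le t\le\bar t$,

$$z_t^2\le2(|m|+1)^2+2C+\tfrac13\log(\bar t/t).$$

By (W-2), $\ell\ge c_2/\sqrt{\bar t}$ throughout this range, with $c_2$ independent of $\eta$. Choosing $\eta$ small makes this larger than $b$. Hence $\mathbb Et^\circ\ge\frac12\bar t\,\mathbb P(|f|\le b)\ge c_1/b$.

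From now on set $b=c_1/(3T)$, so that $\mathbb Et^\circ\ge3T$.

### The loss left at level b

Let $t_*$ be the first grid precision at least $1+3T_0$. Let $\tilde\ell$ be the loss at the first precision $t\ge t_*$ with $\ell\le b$. We claim that

$$\mathbb E\tilde\ell\ge c_3\,b\sqrt{(\log T)/T_0}.\tag{W-11}$$

At precision $t_*=O(T)$, the condition $z^2\le\frac14\log T$ and (W-2) make $\ell$ at least of order $T^{-7/8}$, hence larger than $b$. Here $z\sim\mathcal N(m\sqrt{t_*},t_*-1)$, and $t_*$ has order $T_0\ge\log T$. The condition therefore has probability at least a constant times $\sqrt{(\log T)/T_0}$.

It remains to control the step that crosses the level. Consider a state with $t\ge t_*$ and $\ell>b$, and assume $z\ge0$ by symmetry. With $\epsilon=1/(\sigma^2t)$, the next state is

$$t'=t(1+\epsilon),\qquad z'=z\sqrt{1+\epsilon}+\sqrt\epsilon\,\xi.$$

Stopping means $|z'|\ge z_*$, where $z_*=\min\{y\ge0:\psi(y)\le b\sqrt{t'}\}$. Put $y=\max(z,z_*)$. Then $\psi(y)\ge b\sqrt t$, so $y^2=O(\log T)$ and $y^2\epsilon=O(1)$.

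A normal variable conditioned to exceed a level exceeds the larger of that level and its mean by more than one standard deviation with probability at most $2\Phi(-1)<1/2$. Apply this to both tails of $z'$. Conditionally on stopping, with probability at least $1/2$,

$$|z'|\le y+r,\qquad r=y\epsilon/2+\sqrt\epsilon.$$

Both $r$ and $yr$ are bounded. On this event, (W-1) shows that the new loss $\psi(z')/\sqrt{t'}$ is at least a constant times $b$. Summing over the possible stopping steps proves (W-11).

### Conclusion

Condition on the pilot counts, which are independent of the signal streams. Let $\kappa_j$ be the first sample count in segment $j$ that is at least its pilot count and has $\ell\le b$. Since $\mathbb Et^\circ\ge3T$, the event $E=\{\sum_j\kappa_j>N\}$ has probability tending to one as $K\to\infty$, uniformly in the pilot counts.

On $E$, greedy EPL never passes any $\kappa_j$. At the first moment it did so, the largest EPL would be at most $b$. Every segment would then stand at its own $\kappa_j$, which would exceed the budget.

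For large $K$, at least half of the segments have pilot counts at most $3\sigma^2T_0$. Reveal each of their streams up to the stopping time that defines $\tilde\ell$, which is at least $\kappa_j$. Reveal the other streams up to $\kappa_j$.

These data determine whether $E$ occurs, and on $E$ they contain everything that greedy EPL observes. Each stream is stopped using only its own signals, so its posterior loss is given by (1). Therefore

$$\liminf_{K\to\infty}R\ge\tfrac12\,\mathbb E\tilde\ell.$$

Substituting $b=c_1/(3T)$ into (W-11) completes the proof. □
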